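# Earliest Arrival Flows with Multiple Sources: A Short Proof without Parametric Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a network with capacities and transit times, several sources with given supplies, and one sink. An earliest arrival transshipment is a flow over time that, at every moment, has delivered as much as possible to the sink. Baumann and Skutella proved that one can be computed in time strongly polynomial in the input size plus the number of breakpoints of its arrival curve.

We give a short proof of this theorem. The only algorithms it relies on are those for static flows and for ordinary submodular function minimization. It needs no parametric search, no Newton method, no feasibility criterion or algorithm for transshipments over time, and no time expansion. The flow obtained may be fractional.

## 1. Introduction

An evacuation plan has to be fixed before anyone knows how much time is left. It should therefore be optimal for all deadlines at once. If there is only one exit, such a plan exists, even when people start from many places. This paper gives a simple explanation of why it exists and how to find it.

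**Flows over time.** Let $N=(V,A)$ be a network with finite capacities $u_e$ and transit times $\tau_e\ge0$. It has a nonempty set $S$ of sources with supplies $b(s)>0$ and a sink $t\notin S$. We delete arcs of capacity zero and assume that every source can reach $t$, as it must if all supplies are to be delivered. We write $b(X)=\sum_{s\in X}b(s)$.

A *flow over time* $f$ gives each arc a measurable inflow rate $f_e:\mathbb R\to[0,u_e]$ that vanishes at negative times. The *net inflow* and the *excess* of a node $v$ are

$$\partial f_v(\xi)=\sum_{e\in\delta^-(v)}f_e(\xi-\tau_e)-\sum_{e\in\delta^+(v)}f_e(\xi),\qquad \operatorname{ex}_f(v,\theta)=\int_0^\theta\partial f_v(\xi)\,d\xi .$$

We require $\partial f_v=0$ for $v\notin S\cup\{t\}$. The flow *respects the supplies* if $\operatorname{ex}_f(s,\theta)\ge-b(s)$ for all $s\in S$ and $\theta\ge0$.

The *earliest arrival pattern* $p(\theta)$ is the supremum of $\operatorname{ex}_f(t,\theta)$ over all flows that respect the supplies. Such a flow is an *earliest arrival transshipment* if it attains $p(\theta)$ for every $\theta\ge0$.

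**Earliest arrival flows.** Flows over time go back to Ford and Fulkerson [5]. For a single source, Gale [6] proved that earliest arrival flows exist, and Minieka [11] and Wilkinson [20] obtained them from successive shortest paths.

Baumann and Skutella [2] solved the problem for several sources. They derive the structure of $p$ from Klinz's feasibility criterion. They find the times at which sources run empty by running submodular function minimization inside Megiddo's parametric search [10]. Finally, they attach a new sink for each linear piece of $p$ and call the transshipment algorithm of Hoppe and Tardos [7].

The closest later work is by Schlöter and Skutella [15]; see also [14]. They replace the last step by a convex combination of generalized lexicographically maximum flows over time, which yields a polynomial space algorithm. The times at which sources run empty must still be found by solving parametric problems. For the related quickest transshipment problem, Newton-type methods can replace Megiddo's search [8, 9, 14, 16]. These in turn call a strongly polynomial quickest flow algorithm.

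**Our contribution.** We give a new proof of the theorem of [2].

**Theorem 1.1.** *In a network with one sink as above, the pattern $p$ is piecewise linear and an earliest arrival transshipment exists. If $p$ has $k$ breakpoints, then $p$ and an earliest arrival transshipment with piecewise constant rates can be computed in time strongly polynomial in the input size plus $k$.*

The proof rests on two observations.

1. *No root-finding subroutine is needed.* The time at which sources run empty is the crossing point of two convex functions, each of which may have exponentially many pieces. However, one of them equals $p$ just before the crossing and the other equals $p$ just after it. If we follow the first from the left and the second from the right, the output pays for the pieces we visit. What remains is to intersect two lines.

2. *One construction builds the flow.* All cuts over time in an increasing chain of optimal cuts can be made tight by the same flow. This single lemma replaces the analyses of successive shortest path flows, of lexicographically maximum flows, and of their combination.

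To our knowledge, the search based on the first observation is new. The other ingredients have clear precedents:

- The formula for $p$, its nested source sets, and Lemma 3.3 come from [2].
- Probing at the intersection of two lines is the idea of Eisner and Severance [3] for concave functions.
- Lemma 4.1 recasts the chain-decomposable flows of [7, 11, 20], which are surveyed in [18].
- Mixing flows with the coefficients found by submodular function minimization is the idea of Schlöter and Skutella [15].

We prove all facts about flows over time that we use. We do not claim the polynomial space bound of [15].

**Outline.** Section 2 introduces cuts and the upper bound they give on $p$. Section 3 finds the breakpoints of this bound, and Section 4 constructs a flow that attains it.

## 2. Preliminaries

We use standard facts about static flows: path decomposition, min-cost flow duality, and strongly polynomial computation of optimal primal and dual solutions [12]. The only other result we cite is the following.

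For a function $g:2^S\to\mathbb R$ and a linear order $\prec$ on $S$, the *greedy vector* $g^\prec$ is given by

$$g^\prec(s)=g(\{s':s'\preceq s\})-g(\{s':s'\prec s\}).$$

**Theorem 2.1 (Schrijver [17]).** *Let $g$ be submodular with $g(\emptyset)=0$, given by a value oracle. In strongly polynomial time one can compute a minimizer $W$ of $g$, at most $|S|$ linear orders, and a convex combination $z=\sum_\prec\lambda_\prec g^\prec$ of their greedy vectors such that $g(W)=\sum_{s\in S}\min\{z(s),0\}$.*

In particular, if $g\ge0$ and $g(S)=0$, then $z=0$. Indeed, in that case $z\ge0$, and its entries sum to $g(S)$.

A *state* is a pair $(X,\theta)$ with $X\subseteq S$ and $\theta\ge0$. An *$X$-flow* is a static flow $0\le x\le u$ whose net inflow $\partial x_v$ is nonpositive on $X$ and zero outside $X\cup\{t\}$. Its value is $|x|=\partial x_t\ge0$.

An *$(X,\theta)$-cut* is a vector $\alpha\in[0,\theta]^V$ with $\alpha_t=\theta$ and $\alpha_s=0$ for $s\in X$. These are the cuts over time of [1, 13], in which node $v$ joins the source side at time $\alpha_v$. The capacity of a cut is

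$$c(\alpha)=\sum_{e=(v,w)}u_e\max\{0,\ \alpha_w-\alpha_v-\tau_e\}.$$

For every $X$-flow $x$ and every $(X,\theta)$-cut $\alpha$ we have $\sum_v\alpha_v\,\partial x_v=\theta|x|$, and hence

$$\theta|x|-\sum_e\tau_ex_e=\sum_{e=(v,w)}x_e(\alpha_w-\alpha_v-\tau_e)\le c(\alpha).\tag{1}$$

Maximizing the left-hand side is a min-cost flow problem. Its dual minimizes $c(\alpha)$ subject to $\alpha_t=\theta$ and $\alpha\le0$ on $X$. Since $\tau\ge0$, truncating the entries of a dual solution to $[0,\theta]$ does not increase $c$. So some flow and some cut achieve equality in (1).

We denote the common value by $o^\theta(X)$, and call flows and cuts that attain it *optimal* for $(X,\theta)$. Equality in (1) means that every arc $e=(v,w)$ satisfies

$$x_e<u_e\ \Rightarrow\ \alpha_w-\alpha_v\le\tau_e,\qquad x_e>0\ \Rightarrow\ \alpha_w-\alpha_v\ge\tau_e.\tag{2}$$

Now define

$$F_X(\theta)=o^\theta(X)+b(S\setminus X),\qquad q(\theta)=\min_{X\subseteq S}F_X(\theta).$$

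Each $F_X$ is a maximum of finitely many linear functions, one for each vertex of the polytope of $X$-flows. Thus $F_X$ is convex and piecewise linear, and $q$ is piecewise linear.

**Lemma 2.2.** *We have $p\le q$.*

*Proof.* Let $f$ be a flow over time and $\alpha$ an $(X,\theta)$-cut. Sum $\operatorname{ex}_f(v,\alpha_v)$ over all nodes. The terms for $v\in X$ and for $v\notin S\cup\{t\}$ vanish. Collecting the sum arc by arc gives

$$\operatorname{ex}_f(t,\theta)+\sum_{s\in S\setminus X}\operatorname{ex}_f(s,\alpha_s)=\sum_{e=(v,w)}\int_{\alpha_v}^{\alpha_w-\tau_e}f_e(\xi)\,d\xi,\tag{3}$$

where the integrals are oriented. The right-hand side is at most $c(\alpha)$. If $f$ respects the supplies and $\alpha$ is optimal, it follows that $\operatorname{ex}_f(t,\theta)\le F_X(\theta)$. ∎

Write $\wedge$ and $\vee$ for the componentwise minimum and maximum. The next lemma is the usual uncrossing argument; compare [19].

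**Lemma 2.3.** *Let $\theta\le\eta$, and let $\alpha$ and $\beta$ be optimal cuts for $(X,\theta)$ and $(Y,\eta)$. Then*

$$F_{X\cup Y}(\theta)+F_{X\cap Y}(\eta)\le F_X(\theta)+F_Y(\eta).\tag{4}$$

*If $Y\subseteq X$, then $\alpha\vee\beta$ is also optimal for $(Y,\eta)$.*

*Proof.* The vector $\alpha\wedge\beta$ is an $(X\cup Y,\theta)$-cut, and $\alpha\vee\beta$ is an $(X\cap Y,\eta)$-cut. For an arc $(v,w)$, the head-minus-tail differences of these two vectors lie between $\alpha_w-\alpha_v$ and $\beta_w-\beta_v$ and have the same sum. The arc's term in $c$ is convex in this difference. Therefore

$$c(\alpha\wedge\beta)+c(\alpha\vee\beta)\le c(\alpha)+c(\beta).$$

As $b$ is additive, (4) follows. If $Y\subseteq X$, then $c(\alpha\wedge\beta)\ge c(\alpha)$ by optimality of $\alpha$, and so $c(\alpha\vee\beta)\le c(\beta)$. ∎

Taking $\theta=\eta$ in (4) shows that $X\mapsto F_X(\theta)$ is submodular.

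## 3. Finding the earliest arrival pattern

In this section we work with $q$. Section 4 will show that $q=p$.

### 3.1. The phases of the pattern

Let $u_{\min}$ be the smallest capacity, and put $T=\sum_e\tau_e+b(S)/u_{\min}$. We call $X$ a *minimizer at $\theta$* if $F_X(\theta)=q(\theta)$.

**Lemma 3.1.** *At each $\theta\geq0$ there is a minimizer $X_\theta$ that is contained in all others. We have $X_0=S$, $X_T=\emptyset$, and $X_\eta\subseteq X_\theta$ whenever $\theta\le\eta$.*

*Proof.* If $X$ is a minimizer at $\theta$ and $Y$ is one at $\eta\ge\theta$, then (4) shows that $X\cap Y$ is a minimizer at $\eta$. For $\theta=\eta$ this gives the existence of $X_\theta$, and in general it gives $X_\eta\subseteq X_\theta$.

Since $F_X(0)=b(S\setminus X)$, we have $X_0=S$. For $X\neq\emptyset$, sending $u_{\min}$ along a simple path from $X$ to $t$ shows that $F_X(T)\ge b(S)=F_\emptyset(T)$. Hence $X_T=\emptyset$. ∎

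The time axis thus splits into at most $|S|+1$ nonempty intervals $I_X=\{\theta:X_\theta=X\}$, which we call *phases*. On $I_X$ we have $q=F_X$.

### 3.2. Computing the breakpoints

The algorithm refines a finite set $\Theta$ of times. Two of its points are *neighbors* if no other point of $\Theta$ lies between them.

> **Algorithm 1.** Start with $\Theta=\{0,T\}$. As long as one of the following rules applies to neighbors $\theta<\eta$, with $X=X_\theta$ and $Y=X_\eta$, apply it.
>
> **(a)** If $F_X$ has a breakpoint in $(\theta,\eta)$, insert the first one into $\Theta$.
>
> **(b)** Otherwise, if $F_Y$ has a breakpoint in $(\theta,\eta)$, insert the last one.
>
> **(c)** Otherwise, if $F_X(\eta)>F_Y(\eta)$, insert the point of $(\theta,\eta)$ where $F_X$ and $F_Y$ cross.

In rule (c) both functions are linear on $[\theta,\eta]$. Moreover $Y\subsetneq X$, so $F_X(\theta)<F_Y(\theta)$ by minimality of $X$. There is therefore exactly one crossing point, and it lies strictly between the neighbors.

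**Example.** Let sources $s_1,s_2$ with supplies $1,2$ be joined to $t$ by unit capacity arcs with transit times $1,3$. Then $T=7$. Rule (a) inserts the breakpoints $1$ and $3$ of $F_S$, and we find $X_1=S$ and $X_3=\{s_2\}$. Rule (c) then inserts $2$ and $5$, the times by which the supplies of $s_1$ and $s_2$ have arrived.

**Theorem 3.2.** *If $q$ has $k$ breakpoints, Algorithm 1 stops after at most $k+5(|S|+1)$ insertions, each of which takes strongly polynomial time. Let $0=\theta_0<\dots<\theta_r=T$ be the final points and put $S_i=X_{\theta_i}$. Then, for $i=1,\dots,r$,*

$$F_{S_{i-1}}\text{ is linear on }[\theta_{i-1},\theta_i],\qquad F_{S_{i-1}}(\theta_i)=F_{S_i}(\theta_i)=q(\theta_i).\tag{5}$$

To carry out the rules we need one step of parametric min-cost flow.

**Lemma 3.3.** *Given $X$ and $\theta$, the linear piece of $F_X$ immediately to the right of $\theta$ can be computed in strongly polynomial time, together with an $X$-flow that is optimal on the whole piece. The same holds to the left if $\theta>0$.*

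*Proof.* Among the optimal flows for $(X,\theta)$, choose one, $x$, of largest value (smallest value for the left piece). These flows are described by (2) for a fixed optimal cut, so this is one more min-cost flow computation. The slope $|x|$ is the corresponding one-sided derivative of $F_X$. Hence $x$ is optimal exactly on the desired piece.

Join a supersource $\sigma$ to $X$ by uncapacitated arcs of transit time zero, and let $d$ denote distances in the residual network of $x$. The flow $x$ is optimal at time $\eta\ge0$ exactly if adding a return arc $(t,\sigma)$ of cost $-\eta$ creates no negative residual cycle. This condition reads $-d(t,\sigma)\le\eta\le d(\sigma,t)$. ∎

*Proof of Theorem 3.2.* Every inserted point $\xi$ is new. We show that it is of one of four kinds:

1. a breakpoint of $q$;
2. an endpoint of a phase;
3. for some phase $I_X$, the nearest breakpoint of $F_X$ to the left or to the right of $I_X$;
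4. the first point of its phase to enter $\Theta$.

There are at most $k$ points of the first kind, and each phase accounts for at most five of the others.

In rule (a), $\xi$ is the first breakpoint of $F_X$ after a point of $I_X$. If $\xi$ is in the interior of $I_X$, where $q=F_X$, it is of kind 1. If it is an endpoint of $I_X$, it is of kind 2. Otherwise it is of kind 3. Rule (b) is symmetric.

In rule (c), suppose first that $X_\xi\in\{X,Y\}$. The other of these two sets is strictly better immediately on one side of $\xi$, so $\xi$ is of kind 2. If $X_\xi\notin\{X,Y\}$, the phase of $\xi$ lies strictly between the two neighbors, so $\xi$ is of kind 4.

For each new point we compute $X_\xi$ by $|S|+1$ submodular function minimizations, since $s\in X_\xi$ exactly if no subset of $S\setminus\{s\}$ is a minimizer. Lemma 3.3 provides everything else that the rules require. Each inserted point is a signed sum of transit times or the crossing of two lines given by vertices of flow polytopes. For rational data, its encoding length is therefore polynomial in that of the input.

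Finally, (5) holds because no rule applies at termination. ∎

## 4. From the pattern to the transshipment

We first ignore the supplies and build a flow along an arbitrary monotone sequence of states. For a flow over time $f$ that eventually vanishes, let $b_f(s)=-\operatorname{ex}_f(s,\infty)$ be the total amount that it sends from $s$.

**Lemma 4.1.** *Let $S=Z_0\supseteq\dots\supseteq Z_\ell=\emptyset$ and $0=\eta_0\le\dots\le\eta_\ell$. Let $x^j$ be an optimal flow for $(Z_j,\eta_j)$, with $x^0=x^\ell=0$. In time strongly polynomial in the size of these data, one can compute a piecewise constant flow over time $f$, vanishing from time $\eta_\ell$ on, such that*

1. *$\partial f_t\ge0$, and $\partial f_s\le0$ for all $s\in S$;*
2. *if $x^{j-1}=x^j$, then $\partial f_t$ is constant on $[\eta_{j-1},\eta_j)$;*
3. *$\operatorname{ex}_f(t,\eta_j)=o^{\eta_j}(Z_j)+b_f(S\setminus Z_j)$ for every $j$.*

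The idea is that each node $v$ switches from $x^{j-1}$ to $x^j$ between the times at which the corresponding two cuts pass $v$.

*Proof.* Choose an optimal cut $\alpha^j$ for each state. For $j=1,\dots,\ell$ in turn, replace $\alpha^j$ by $\alpha^{j-1}\vee\alpha^j$. By Lemma 2.3 the cuts remain optimal, and now $0=\alpha^0\le\dots\le\alpha^\ell$.

*Construction.* Start with $f=0$. In round $j=1,\dots,\ell$, decompose $x^j-x^{j-1}$ into at most $|V|+|A|$ weighted paths and cycles without cancellation. That is, an arc is traversed forward only if its flow increases and backward only if it decreases. A path starts only at a node whose net inflow decreases and ends only at one whose net inflow increases.

Let $P$ be one of these paths or cycles, with weight $\lambda$. Label its first node $v$ (any node, for a cycle) with $\xi_v=\alpha^{j-1}_v$. Propagate the labels along $P$ so that $\xi_w=\xi_v+\tau_e$ for each arc $e=(v,w)$ of $P$, in whichever direction it is traversed.

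A forward arc has $x^{j-1}_e<u_e$ and $x^j_e>0$, so (2) gives

$$\alpha^{j-1}_w-\alpha^{j-1}_v\le\tau_e\le\alpha^j_w-\alpha^j_v.$$

For a backward arc both inequalities are reversed. Hence neither $\xi_v-\alpha^{j-1}_v$ nor $\alpha^j_v-\xi_v$ decreases as we move along $P$. In particular, going around a cycle reproduces the first label. Both quantities start out nonnegative, so

$$\alpha^{j-1}_v\le\xi_v\le\alpha^j_v\qquad\text{for all nodes }v\text{ of }P.\tag{6}$$

For each arc $e=(v,w)$ of $P$, add $\lambda$ to $f_e$ on $[\xi_v,\infty)$ if $e$ is traversed forward, and subtract $\lambda$ there otherwise. This change reaches the head $w$ at time $\xi_w$. The two changes at an inner node of $P$ therefore cancel. The net inflow changes only at the two ends of a path, from their labels onward.

*Feasibility.* Fix a node $v$ and a time $\xi\in[\alpha^{j-1}_v,\alpha^j_v)$. By (6), at this node and time all changes from rounds before $j$ are in effect, and none from rounds after $j$. Since the decomposition in round $j$ has no cancellation,

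- $f_e(\xi)$ lies between $x^{j-1}_e$ and $x^j_e$ for every $e\in\delta^+(v)$;
- $\partial f_v(\xi)$ lies between $\partial x^{j-1}_v$ and $\partial x^j_v$.

For $\xi<0$ and for $\xi\ge\alpha^\ell_v$ these quantities are zero, because $x^0=x^\ell=0$. This proves the capacity constraints, flow conservation, and statement 1. Taking $v=t$ proves statement 2.

*Tightness.* Fix $j$. A source $s\notin Z_j$ has $\partial x^i_s=0$ for all $i\ge j$. It thus sends nothing after time $\alpha^j_s$, which means that $\operatorname{ex}_f(s,\alpha^j_s)=-b_f(s)$.

A change on an arc $e=(v,w)$ starts at time $\xi_v=\xi_w-\tau_e$. By (6), this time is at most both $\alpha^j_v$ and $\alpha^j_w-\tau_e$ for rounds up to $j$, and at least both for later rounds. So $f_e=x^j_e$ strictly between these two times. Identity (3) for the cut $\alpha^j$ now reads

$$\operatorname{ex}_f(t,\eta_j)-b_f(S\setminus Z_j)=\sum_{e=(v,w)}x^j_e(\alpha^j_w-\alpha^j_v-\tau_e)=o^{\eta_j}(Z_j),$$

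which is statement 3. ∎

It remains to average such flows so that every source sends exactly its supply.

**Theorem 4.2.** *We have $p=q$. Given the $r+1$ points found by Algorithm 1, an earliest arrival transshipment can be computed in time strongly polynomial in the input size plus $r$.*

*Proof.* For $W\subseteq S$ put

$$g(W)=\sum_{i=1}^r\Big(F_{S_i\cup(W\cap S_{i-1})}(\theta_i)-q(\theta_i)\Big).$$

Each summand is nonnegative and, by (4), submodular in $W$. By (5), $g(\emptyset)=g(S)=0$. Theorem 2.1 therefore yields at most $|S|$ orders and convex coefficients with $\sum_\prec\lambda_\prec g^\prec=0$.

For each of these orders we form a sequence of states with optimal flows. It begins with $(S,0)$ and ends with $(\emptyset,T)$, both with the zero flow. In between, we do the following for $i=1,\dots,r$.

- Append $(S_{i-1},\theta_{i-1})$ and $(S_{i-1},\theta_i)$, both with the same optimal flow. Such a flow is provided by (5) and Lemma 3.3.
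- Keeping the time $\theta_i$, delete the sources of $S_{i-1}\setminus S_i$ one at a time, the $\prec$-largest first. Append each new state with any optimal flow.

The sequence has at most $2r+|S|+2$ members. Let $f^\prec$ be the flow that Lemma 4.1 gives for it.

A source $s\in S_{i-1}\setminus S_i$ is deleted from the set $Z=S_i\cup\{s'\in S_{i-1}:s'\preceq s\}$. Comparing statement 3 of the lemma just before and just after this deletion gives

$$b_{f^\prec}(s)=o^{\theta_i}(Z)-o^{\theta_i}(Z\setminus\{s\})=b(s)+g^\prec(s).$$

The second equality holds because only the $i$th summand of $g$ depends on $s$. Hence the flow $f=\sum_\prec\lambda_\prec f^\prec$ has $b_f=b$. By statement 1, it respects the supplies.

The two states $(S_{i-1},\theta_{i-1})$ and $(S_{i-1},\theta_i)$ occur consecutively in every sequence. Averaging statements 2 and 3 shows that $\operatorname{ex}_f(t,\cdot)$ is linear on $[\theta_{i-1},\theta_i]$ and agrees with $F_{S_{i-1}}$ at both ends. By (5) and Lemma 2.2, throughout this interval

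$$F_{S_{i-1}}(\theta)=\operatorname{ex}_f(t,\theta)\le p(\theta)\le q(\theta)\le F_{S_{i-1}}(\theta).$$

For $\theta\ge T$ we have $\operatorname{ex}_f(t,\theta)\ge\operatorname{ex}_f(t,T)=b(S)\ge q(\theta)$. Thus $\operatorname{ex}_f(t,\theta)=p(\theta)=q(\theta)$ for all $\theta\ge0$.

The computation consists of one minimization of $g$, where each evaluation takes $r$ min-cost flow computations, and at most $|S|$ applications of Lemma 4.1. ∎

Since $p=q$, the number $k$ in Theorem 3.2 is the number of breakpoints of $p$, and so $r=O(k+|S|)$. The pattern is the linear interpolation of the values $q(\theta_i)$, and it is constant after $T$. This completes the proof of Theorem 1.1.

**Remark (storage).** The flow we construct never stores flow at intermediate nodes. It remains optimal if storage is allowed, because stored flow only adds nonnegative terms to the left-hand side of (3).

**Remark (discrete time).** Suppose the transit times are integers. Discrete flows over time are then the flows whose rates are constant on the unit intervals between integers; see [4]. Averaging $f$ over these intervals preserves feasibility and all excesses at integer times. It therefore gives a discrete earliest arrival transshipment, possibly fractional.

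All breakpoints of the functions $F_X$ are now integers, so $p$ is linear on all but at most $|S|$ unit intervals. Hence $k$ exceeds the number of breakpoints of the discrete pattern by at most $3|S|$. The running time bound thus carries over, with rounding counted as an elementary operation.

## References

[1] E. J. Anderson, P. Nash, and A. B. Philpott. A class of continuous network flow problems. *Mathematics of Operations Research*, 7:501–514, 1982.

[2] N. Baumann and M. Skutella. Solving evacuation problems efficiently: Earliest arrival flows with multiple sources. In *Proceedings of FOCS*, pages 399–408, 2006. Journal version in *Mathematics of Operations Research*, 34:499–512, 2009.

[3] M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, 23:619–635, 1976.

[4] L. K. Fleischer and É. Tardos. Efficient continuous-time dynamic network flow algorithms. *Operations Research Letters*, 23:71–80, 1998.

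[5] L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6:419–433, 1958.

[6] D. Gale. Transient flows in networks. *Michigan Mathematical Journal*, 6:59–63, 1959.

[7] B. Hoppe and É. Tardos. The quickest transshipment problem. *Mathematics of Operations Research*, 25:36–62, 2000.

[8] N. Kamiyama. Discrete Newton methods for the evacuation problem. *Theoretical Computer Science*, 795:510–519, 2019.

[9] N. Kamiyama. A simple discrete Newton method for the quickest transshipment problem. arXiv:2611.07369, 2026.

[10] N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, 4:414–424, 1979.

[11] E. Minieka. Maximal, lexicographic, and dynamic network flows. *Operations Research*, 21:517–527, 1973.

[12] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41:338–350, 1993.

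[13] A. B. Philpott. Continuous-time flows in networks. *Mathematics of Operations Research*, 15:640–661, 1990.

[14] M. Schlöter. *Flows over Time and Submodular Function Minimization*. PhD thesis, Technische Universität Berlin, 2018.

[15] M. Schlöter and M. Skutella. Fast and memory-efficient algorithms for evacuation problems. In *Proceedings of SODA*, pages 821–840, 2017.

[16] M. Schlöter, M. Skutella, and K. V. Tran. A faster algorithm for quickest transshipments via an extended discrete Newton method. In *Proceedings of SODA*, pages 90–102, 2022.

[17] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80:346–355, 2000.

[18] M. Skutella. An introduction to transshipments over time. arXiv:2312.04991, 2023.

[19] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321, 1978.

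[20] W. L. Wilkinson. An algorithm for universal maximal dynamic flows in a network. *Operations Research*, 19:1602–1612, 1971.
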